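# The Exact Sample Number of Nonnegative $l_p$ Norm Minimization in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how many noiseless linear measurements are needed by nonnegative $l_p$ norm minimization, when $0<p<1$ and the sparsity $k\ge2$ are fixed and the dimension is sufficiently large. To recover all nonnegative $k$-sparse signals whose dynamic range obeys a given finite bound, exactly $2k-1$ measurements are necessary and sufficient. Without such a bound the number is $2k$, as it is for $p=1$. With at most $2k-2$ measurements, every matrix fails on a fraction of the supports that is bounded away from zero. With $k$ measurements, at most $2^k$ supports of size $k$ can carry a unique sparsest solution, and each of them comes from a generalized $Z$-matrix. As an application, we show that an increasing, strictly concave and differentiable penalty attains $2k-1$ on a compact interval of positive amplitudes if and only if its slope at the origin is infinite.

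**Key words.** Nonnegative $l_p$ norm minimization, sample number, generalized $Z$-matrix, dynamic range, Ramsey's theorem

**AMS subject classifications.** 94A12, 90C26, 05D10

## 1 Introduction

Sparse nonnegative recovery seeks a signal $x\in\mathbb R^n_+$ with few nonzero entries from the observation $b=Ax$, where $A\in\mathbb R^{m\times n}$. The basic model is

$$(L_0)\qquad \min\ \|z\|_0\quad \text{s.t.}\quad Az=b,\ z\ge0,$$

and its usual relaxation, for $0<p\le1$, is

$$(L_p)\qquad \min\ \|z\|_p\quad \text{s.t.}\quad Az=b,\ z\ge0.$$

We say that a problem *recovers* $x$ if $x$ is its unique global solution for $b=Ax$. A vector is $k$-sparse if it has at most $k$ nonzero entries.

Luo, Qin, Kong and Xiu [8] asked for matrices which make $(L_0)$ and $(L_p)$ equivalent while keeping the sample number $m$ small. They proved that the two problems, when feasible, have the same unique solution if $A$ is a generalized $Z$-matrix and $b\ge0$. This allows $m=k$ for a $k$-sparse solution. That solution, however, is always supported on the first $m$ coordinates. Two questions remain:

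1. How many supports can any matrix serve with $k$ measurements?
2. How far below the classical value $2k$ can the sample number of $(L_p)$ go if all supports, or almost all, are to be served?

The second question is well understood at the two endpoints. For $p=1$, Donoho and Tanner [5] characterized the recovery of all nonnegative $k$-sparse signals by neighborliness, which gives the sample number $2k$ for large $n$; see also Fuchs [6] and Zhang [15]. Since $l_1$ recovery depends only on the support, restricting the amplitudes does not help. More recently, Zarucha and Jung [14] obtained robust recovery by nonnegative residual minimization at the optimal number $2k+1$ of real measurements for that decoder. For $p=0$, it is known that $k+1$ generic measurements recover almost every $k$-sparse signal, see, e.g., [1].

For $0<p<1$, Chartrand and Staneva [3] showed that the sufficient number of Gaussian measurements depends less on $n$ as $p$ decreases. Wang, Xu and Tang [13] studied Gaussian thresholds and observed that $l_p$ recovery depends on the amplitudes. Fung and Mangasarian [7] proved an equivalence between $l_0$ and $l_p$ minimization for a bounded linear system, for all $p$ below a threshold depending on the system. To our knowledge, the optimal sample number of $(L_p)$ for a fixed $p\in(0,1)$ has not been determined.

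In this paper we determine it. Throughout, $k\ge2$ and $n\ge2k$. For $1\le R\le\infty$, let $\Sigma_k(R)$ be the set of $k$-sparse vectors in $\mathbb R^n_+$ in which the ratio of any two nonzero entries is at most $R$. We call $R$ the bound on the *dynamic range*. Let $m_p(k,R,n)$ be the least number of rows of a matrix for which $(L_p)$ recovers all of $\Sigma_k(R)$. Our main theorem shows that, for $0<p<1$ and $n$ sufficiently large in terms of $k,p,R$,

$$m_p(k,R,n)=\begin{cases}2k-1,& 1\le R<\infty,\\ 2k,& R=\infty.\end{cases}\tag{1.1}$$

Thus the value $2k$ can be beaten, and by exactly one measurement, however small the fixed exponent is. For finite $R$, a single explicit matrix with $2k-1$ rows works for all $p\in[0,1)$ at once. The lower bound holds even for binary signals, and even if a vanishing fraction of the supports may be discarded. The answer to the first question is $2^k$, so the sample number $k$ in [8] is confined to a number of supports that does not grow with $n$.

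The lower bound uses Ramsey's theorem [11] to find a rigid submatrix in every wide matrix. This idea is taken from the universality theorems of Bukh, Loh and Nivasch [2] and Pór [10]. We prove directly the version that we need, which allows degenerate matrices. The upper bound combines polynomial certificates in the manner of [5, 6] with rapidly growing column weights.

The paper is organized as follows. Section 2 gives a converse to the generalized $Z$-matrix condition and develops the matrix tools. Section 3 proves (1.1) and its consequences for random signals. Section 4 applies the method to other concave penalties.

## 2 Generalized $Z$-matrix and Alternating Matrix

In this section, we first settle the case $m=k$. We then study the two kinds of matrices behind our lower and upper bounds. We write $\mathcal F=\{z\ge0: Az=Ax\}$, $A_S$ for the submatrix with column set $S$, $\bar S$ for the complement of $S$, and $e_i$ for the unit vectors.

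**Definition 2.1** ([8]) *A matrix $A\in\mathbb R^{m\times n}$ with $m\le n$ is a generalized $Z$-matrix if $A_{ij}\le0$ whenever $i\ne j$.*

The equivalence of (b) and (c) below belongs to the least element theory of Cottle and Veinott [4], and (c)$\Rightarrow$(a) is contained in [8]. Our interest is in the necessity of (c) and in the count.

**Proposition 2.2** *Let $A\in\mathbb R^{k\times n}$, and let $x\ge0$ have support $S$ with $|S|=k$. The following are equivalent:*

*(a) $(L_0)$ recovers $x$;*

*(b) $x\le z$ for all $z\in\mathcal F$;*

*(c) $A_S$ is invertible and $A_S^{-1}[A_S\ A_{\bar S}]$ is a generalized $Z$-matrix.*

*Moreover, at most $2^k$ sets $S$ satisfy (c), and $A=[I\ \ {-I}\ \ 0]$ attains this bound.*

**Proof.** Every vertex of $\mathcal F$ has at most $k$ nonzero entries. Under (a), $x$ is therefore the only vertex, so $\mathcal F=x+\{v\ge0:Av=0\}$. This gives (b).

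Assume (b). A nonzero null vector $v$ supported in $S$ would give $x\pm\varepsilon v\in\mathcal F$, so $A_S$ is invertible. For $j\notin S$ and small $\varepsilon>0$, the vector equal to $x_S-\varepsilon A_S^{-1}A_j$ on $S$, to $\varepsilon$ at $j$, and to zero elsewhere is feasible. Hence $A_S^{-1}A_j\le0$, which is (c).

Under (c), every $z\in\mathcal F$ has $z_S=x_S-A_S^{-1}A_{\bar S}z_{\bar S}\ge x_S>0$, and $z_{\bar S}\ne0$ unless $z=x$. This gives (a).

For the count, we may assume that $A$ has rank $k$. Let the columns of $W\in\mathbb R^{n\times(n-k)}$ be a basis of its null space, and let $C$ be the cone generated by the rows of $W$. If $S$ satisfies (c), the rows indexed by $S$ are nonnegative combinations of those indexed by $\bar S$, and the latter form a basis of $\mathbb R^{n-k}$. Thus $C$ has $n-k$ extreme rays, and $\bar S$ selects one nonzero row on each. If $n_j$ nonzero rows lie on the $j$-th ray, the number of selections is

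$$\prod_j n_j\le 2^{\sum_j(n_j-1)}\le2^k.$$

For $[I\ \ {-I}\ \ 0]$, every choice of one column from each pair $\pm e_i$ satisfies (c). $\square$

For $m>k$, we use a structure which no wide matrix can avoid. In what follows, the coordinates of $\mathbb R^{r+1}$ are numbered $0,\dots,r$.

**Definition 2.3** *Let $r\ge0$ and $\eta>0$. A matrix $B$ with more than $r$ columns is $(r,\eta)$-alternating if any $r$ of its columns are linearly independent, and there is a vector $u\in\mathbb R^{r+1}$ of the form*

$$u=e_s\quad(\text{single peak})\qquad\text{or}\qquad u=e_s-e_{s+1}\quad(\text{double peak})$$

*such that, for all $i_0<\dots<i_r$, there is a relation $\sum_j c_jB_{i_j}=0$ with*

$$c_s=1,\qquad(-1)^{j-s}c_j>0\ \text{ for all } j,\qquad\|c-u\|_1\le\eta.$$

This relation is unique. We call it the *circuit* on these columns, and we also view it as a null vector by padding it with zeros.

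If $B$ has a double peak and $\eta\le1/4$, then reversing the order of its columns gives an $(r,4\eta)$-alternating matrix with a double peak and with $s$ replaced by $r-1-s$. Indeed, $\|c/c_{s+1}+u\|_1\le3\eta/(1-\eta)$.

**Proposition 2.4** *For all $m$, $L\ge m+2$ and $\eta>0$ there is an $N$ with the following property. Every matrix with at most $m$ rows and at least $N$ columns has $L$ columns which form an $(r,\eta)$-alternating matrix for some $r\le m$.*

**Proof.** For $0\ne c\in\mathbb R^{r+1}$ and $0\le l\le r+1$, let $c^{(l)}\in\mathbb R^{r+2}$ be obtained from $c$ by inserting a zero at position $l$. We claim that if these vectors span a space $U$ of dimension at most two, then $c$ is a multiple of some $e_s$ or $e_s-e_{s+1}$.

Indeed, $c^{(l+1)}-c^{(l)}=c_l(e_l-e_{l+1})$, so $c$ has at most two nonzero entries. Suppose it has two, at positions $s<t$. Then $U$ is spanned by $e_s-e_{s+1}$ and $e_t-e_{t+1}$. The vector $c^{(r+1)}=c_se_s+c_te_t\in U$ vanishes at position $t+1$, so it is a multiple of $e_s-e_{s+1}$. This proves the claim.

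Suppose now that the proposition has counterexamples with arbitrarily many columns. Fix an integer $\nu$. Starting from a sufficiently wide counterexample, we pass to subsets of columns by Ramsey's theorem in three stages.

- Color the sets of each size up to $m+1$ according to whether they are independent. We obtain an $r\le m$ such that any $r$ columns are independent and any $r+1$ are dependent.
- Keep $r$ rows spanning the row space, and color the $r$-sets by the signs of their determinants. By Cramer's rule, the relation on any $r+1$ remaining columns has strictly alternating signs. (This is trivial for $r=0$.)
- Normalize these relations by $\|c\|_1=1$ and $c_0>0$, and color them by a finite partition of the unit sphere into sets of diameter at most $1/\nu$.

We obtain a submatrix $B^\nu$ with $L$ columns whose normalized relations are all within $1/\nu$ of each other. Along a subsequence, $r$ is constant and all these relations converge to one unit vector $c$.

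Any $r+2$ columns of $B^\nu$ have a two-dimensional null space, which contains the $r+2$ relations that omit one column. In the limit, the vectors $c^{(l)}$ span a space of dimension at most two. By the claim, $c$ is a nonzero multiple of some $u$ as in Definition 2.3. Dividing each relation by its $s$-th entry, we see that $B^\nu$ is $(r,\eta)$-alternating for large $\nu$. This is a contradiction. $\square$

The next lemma compares the small entries of two neighboring circuits.

**Lemma 2.5** *Let $B$ be $(r,\eta)$-alternating with a double peak, $s\le r-2$ and $\eta\le1/2$. Take $r+2$ of its columns and label them $0,\dots,r+1$ in order. Let $v$ and $v'$ be the circuits omitting columns $r+1$ and $s+2$, respectively. Then $v_s=v'_s=1$, and there is $\theta\in(0,2\eta]$ such that*

$$|v_{s+1}|=|v'_{s+1}|+\theta,\qquad|v_{s+2}-\theta|\le\eta\theta,$$

$$\sum_{j<s}|v_j-v'_j|+\sum_{j>s+2}\big(|v_j|+|v'_j|\big)\le\eta\theta.$$

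**Proof.** Let $y$ be the circuit omitting column $s$. Then $y_{s+1}=1$ and $\|y-(e_{s+1}-e_{s+2})\|_1\le\eta$. The null vector $v'-v$ vanishes at $s$, so it equals $\theta y$ for some $\theta$.

Coordinate $s+2$ gives $v_{s+2}=\theta|y_{s+2}|$. As $0<v_{s+2}\le\eta$, we get $0<\theta\le2\eta$ and $|v_{s+2}-\theta|\le\eta\theta$. Coordinate $s+1$ gives the stated equality, since $v_{s+1}$ and $v'_{s+1}$ are negative. For $j>s+2$, alternation gives $v_jv'_j\le0$, so $|v_j|+|v'_j|=\theta|y_j|$. The last inequality follows by summation. $\square$

The rest of this section concerns the matrices used for the upper bounds. For $w\in\mathbb R^n$ with positive entries, let $V_d(w)$ be the $d\times n$ matrix whose $i$-th column is $w_i(1,i,\dots,i^{d-1})^\top$. Put $K=n^{4k}$. For a nonempty set $T\subseteq\{1,\dots,n\}$ with $h=\min T$, put

$$q_T(t)=(t-h)\prod_{j\in T\setminus\{h\}}(t-j)^2.$$

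**Lemma 2.6** *Let $2|T|\le d\le2k$. Suppose that $V_d(w)v=0$, and that $v_i\ge0$ for all $i>h$ outside $T$. Then*

$$\sum_{i\ge h}w_i|v_i|\le K\Delta,\qquad\text{where }\ \Delta=\sum_{i<h}w_i|v_i|.$$

**Proof.** We have $\sum_iw_iv_iq(i)=0$ for every polynomial $q$ of degree less than $d$. The polynomial $q_T$ vanishes on $T$. At the other indices it satisfies $1\le|q_T(i)|\le n^{2k-1}$, and it is positive at those beyond $h$. Hence

$$H:=\sum_{i>h,\ i\notin T}w_iv_i\le n^{2k-1}\Delta.$$

For $j\in T$, the polynomial $\prod_{l\in T\setminus\{j\}}(t-l)$ gives $w_j|v_j|\le n^{k-1}(\Delta+H)$. The total is at most $3n^{3k-1}\Delta\le K\Delta$. $\square$

## 3 Main Results

In this section, we prove (1.1). We start with two propositions, stated for general objectives so that Section 4 can use them as well.

A *penalty* is a continuous, strictly increasing and strictly concave function $\varphi$ on $[0,\infty)$ which is differentiable on $(0,\infty)$ and has $\varphi(0)=0$. We write $\Phi(z)=\sum_i\varphi(z_i)$. The function $t^p$ with $0<p<1$ is a penalty. A signal which fails to minimize $\Phi$ for a column submatrix also fails, after padding with zeros, for the whole matrix.

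The first proposition shows that with too few rows, one entry of the signal can be nearly erased, or two entries can be nearly merged.

**Proposition 3.1** *Let $\varphi$ be a penalty and $0<\alpha\le\beta$. For all sufficiently small $\eta$, depending only on $k,\varphi,\alpha,\beta$, the following holds. Let $B$ be $(r,\eta)$-alternating with at least $2k+1$ columns. Assume that $r\le2k-2$, or that $r=2k-1$ and the peak is single. Then no $x$ with support $S=\{2,4,\dots,2k\}$ and nonzero entries in $[\alpha,\beta]$ minimizes $\Phi$ over $\{z\ge0:Bz=Bx\}$.*

**Proof.** Choose $l\in\{1,2\}$ such that $f=l+s$ is even. Let $v$ be the circuit on columns $l,\dots,l+r$. Since $l+r\le2k+1$, we have $f\in S$, and $v$ is nonpositive outside $S$.

For a single peak, put
$$d=-x_fv,\qquad x^\circ=x-x_fe_f.$$

For a double peak we have $l+1+r\le2k+1$. Let $y$ be the circuit on columns $l+1,\dots,l+1+r$. It is within $\eta$ of $e_{f+1}-e_{f+2}$ and nonnegative outside $S$, and $f+2\in S$. Put
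$$d=-x_fv+x_{f+2}\,y,\qquad x^\circ=x-x_fe_f-x_{f+2}e_{f+2}+(x_f+x_{f+2})e_{f+1}.$$

In both cases $Bd=0$, $d\ge0$ outside $S$, $x^\circ\ge0$, and $\|x+d-x^\circ\|_1\le2\beta\eta$. By concavity, $\varphi(t)+\varphi(t')-\varphi(t+t')$ is nondecreasing in each variable. Hence in both cases
$$\Phi(x)-\Phi(x^\circ)\ge2\varphi(\alpha)-\varphi(2\alpha)>0.$$

Take $\eta$ so small that $\varepsilon=2\beta\eta/\alpha<1$, and put
$$z=x+(1-\varepsilon)d=\varepsilon x+(1-\varepsilon)(x+d).$$
Then $Bz=Bx$ and $z\ge0$ outside $S$. On $S$ we have $z_i\ge\varepsilon\alpha-2\beta\eta=0$. So $z$ is feasible, and $\|z-x^\circ\|_1\le2\beta\eta+4\beta\varepsilon$. Since $\Phi$ is uniformly continuous on bounded subsets of $\mathbb R_+^{2k+1}$, we get $\Phi(z)<\Phi(x)$ for small $\eta$. $\square$

The second proposition gives the construction. The weighted rows nearly determine all nonzero entries of the signal except the first. The row of ones then nearly determines the remaining mass, and concavity prevents this mass from being spread.

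**Proposition 3.2** *Let $0<\rho\le1$ and $\gamma=\rho/(2n)$. Let $w$ have positive entries with $w_n=1$ and $w_{i-1}\le\gamma w_i/(2K)$ for $2\le i\le n$, and let*

$$A=\begin{bmatrix}1\ \cdots\ 1\\ V_{2k-2}(w)\end{bmatrix}\in\mathbb R^{(2k-1)\times n}.\tag{3.1}$$

*Let $\psi$ be concave on $[0,1]$ and $\Lambda$-Lipschitz on $[\rho/2,1]$, with $\psi(0)=0$. Put $D(t,\tau)=\psi(t)+\psi(\tau)-\psi(t+\tau)$, and suppose that*

$$D(\gamma,\tau)>\frac{8\Lambda K^2}{w_i}\,\tau\qquad\text{for }2\le i\le n,\quad0<\tau\le w_{i-1}.\tag{3.2}$$

*Then every $k$-sparse $x\ge0$ with $\|x\|_1=1$ and all nonzero entries at least $\rho$ is the unique minimizer of $\Psi(z)=\sum_i\psi(z_i)$ over $\mathcal F$.*

**Proof.** By concavity, $\psi$ is subadditive and $D$ is nondecreasing in each variable. Let $z\in\mathcal F$ with $z\ne x$, and put $v=z-x$. The first row gives $\|z\|_1=1$.

Suppose first that $\|x\|_0=1$. Since the $w_i$ are distinct, the first two rows force $\|z\|_0\ge2$. The largest entry $z_g$ therefore lies in $[1/n,1)$, and
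$$\Psi(z)-\Psi(x)\ge D(z_g,1-z_g)\ge D(\gamma,\min\{1-z_g,w_1\})>0.$$

Now let $\|x\|_0\ge2$. Let $f$ be the first index of the support, $T$ the rest of the support, and $h=\min T$. Put
$$\Delta=\sum_{i<h}w_i|v_i|,\qquad E=\sum_{i\ge h}|v_i|.$$
Then $\Delta\le2w_{h-1}$, and Lemma 2.6 gives
$$E\le K\Delta/w_h\le\gamma\le\rho/2.\tag{3.3}$$
It follows that $\sum_{i<h}z_i\ge x_f-E\ge\rho/2$. So there is an index $g<h$ with $z_g\ge\gamma$. Put
$$\sigma=\sum_{i\notin T\cup\{g\}}z_i.$$

We claim that $\Delta\le4K\sigma$. The polynomial $q=q_T$ has degree at most $2k-3$, so $\sum_iw_iq(i)v_i=0$. It vanishes on $T$, and $1\le|q(i)|\le K$ at the other indices. Therefore
$$|w_gq(g)z_g-w_fq(f)x_f|\le K\sigma.\tag{3.4}$$

If $g=f$, this gives $w_f|v_f|\le K\sigma$, so $\Delta\le K\sigma+\sigma$.

If $g\ne f$, the weights $w_g$ and $w_f$ differ by a factor of at least $2K/\gamma$, while $|q(g)|z_g$ and $|q(f)|x_f$ both lie in $[\gamma,K]$. So one of the two terms in (3.4) is at least twice the other in absolute value. The sum of their absolute values is then at most $3K\sigma$, and
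$$\Delta\le w_gz_g+w_fx_f+\sigma\le3K\sigma+\sigma.$$
This proves the claim.

If $\sigma=0$, then $\Delta=E=0$ and $z=x$, which is excluded. Hence $\tau=\min\{\sigma,w_{h-1}\}$ is positive. The two bounds on $\Delta$, together with (3.3), give
$$E\le4K^2\tau/w_h.$$

The numbers $z_i$ for $i\in T$, and the number $z_g+\sigma=x_f-\sum_{i\in T}v_i$, all lie in $[\rho/2,1]$. Consequently,
$$\begin{aligned}\Psi(z)&\ge\sum_{i\in T}\psi(z_i)+\psi(z_g)+\psi(\sigma)\\&=\sum_{i\in T}\psi(z_i)+\psi(z_g+\sigma)+D(z_g,\sigma)\\&\ge\Psi(x)-2\Lambda E+D(\gamma,\tau).\end{aligned}$$
By (3.2) with $i=h$, this exceeds $\Psi(x)$. $\square$

We can now state the main theorem.

**Theorem 3.3** *Let $k\ge2$, $n\ge2k$ and $1\le R<\infty$.*

*(i) There is a matrix with $2k-1$ rows for which $(L_0)$ and all the problems $(L_p)$, $0<p<1$, recover every $x\in\Sigma_k(R)$.*

*(ii) For $0<p<1$ there is $N=N(k,p,R)$ with the following property. If $n\ge N$ and $A$ has at most $2k-2$ rows, then for at least a fraction $\binom Nk^{-1}$ of the $k$-sets $S$, no $x\in\Sigma_k(R)$ with support $S$ is a solution of $(L_p)$.*

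*(iii) For $0<p<1$ there is $N'=N'(k,p)$ with the following property. If $n\ge N'$ and $A$ has at most $2k-1$ rows, then some $k$-set $S$ carries a nonempty open cone of positive vectors in $\mathbb R^S$, none of which is a solution of $(L_p)$.*

*(iv) For $0<p\le1$ there is a matrix with $2k$ rows for which $(L_0)$ and $(L_p)$ recover every $x\in\Sigma_k(\infty)$.*

*In particular, (1.1) holds for $0<p<1$ and all sufficiently large $n$.*

**Proof.** For (i), take $\rho=1/(kR)$, $\gamma=\rho/(2n)$, and the matrix (3.1) with
$$w_n=1,\qquad w_{i-1}=\gamma\exp\Big(-\frac{16K^2}{\rho\,w_i}\Big).\tag{3.5}$$
The inequality $e^{-t}\le1/t$ gives $w_{i-1}\le\gamma w_i/(2K)$. The first row handles $x=0$. Otherwise we may scale $x$ so that $\|x\|_1=1$, and then its nonzero entries are at least $\rho$.

For $0\le p<1$, with the convention $0^0=0$, let
$$\psi(t)=\frac{t^p-t}{1-p},$$
the summand of the Tsallis entropy [12]. Since $\|z\|_1=1$ on $\mathcal F$, minimizing $\Psi$ is equivalent to $(L_p)$, also for $p=0$. The function $\psi$ is concave on $[0,1]$. From $\psi'(1)=-1$ and $0\le-\psi''(t)\le t^{-2}$ we get $|\psi'(t)|\le1/t$ on $(0,1]$. So we may take $\Lambda=2/\rho$.

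The inequality $e^y-1\ge y$ gives $\psi(t)\ge t\ln(1/t)\ge0$. For $0<\tau\le w_{i-1}$ we have $\gamma+\tau\le1$, and hence
$$\begin{aligned}D(\gamma,\tau)&=(\gamma+\tau)^p\Big[\psi\Big(\frac\gamma{\gamma+\tau}\Big)+\psi\Big(\frac\tau{\gamma+\tau}\Big)\Big]\\&\ge\tau\ln\frac{\gamma+\tau}\tau>\tau\ln\frac\gamma{w_{i-1}}=\frac{8\Lambda K^2}{w_i}\,\tau.\end{aligned}$$
Thus (3.2) holds for every $p\in[0,1)$, and Proposition 3.2 gives (i).

For (ii), choose $\eta$ by Proposition 3.1 for $\varphi(t)=t^p$ and $[\alpha,\beta]=[1,R]$. Choose $N$ by Proposition 2.4 for $m=2k-2$ and $L=2k+1$. Since $(L_p)$ is invariant under scaling of the signal, every set of $N$ columns contains a $k$-set with the stated failure property. Each $k$-set lies in $\binom{n-k}{N-k}$ sets of size $N$. So the number of failing $k$-sets is at least
$$\binom nN\Big/\binom{n-k}{N-k}=\binom nk\Big/\binom Nk.$$

For (iii), use Proposition 2.4 to find an $(r,\eta)$-alternating submatrix with $2k+1$ columns and $r\le2k-1$, where $\eta$ is small in terms of $k$ and $p$. Proposition 3.1 with $[\alpha,\beta]=[1,2]$, followed by scaling, gives the assertion unless $r=2k-1$ and the peak is double.

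In that case $r\ge3$. After reversing the columns if necessary and renaming $\eta$, we may assume $s\le r-2$. Take $v,v',\theta$ from Lemma 2.5, and put
$$J(c)=\sum_j\operatorname{sign}(c_j)|c_j|^p.$$
We estimate $J(v)-J(v')$ coordinate by coordinate. Coordinate $s$ contributes zero. Coordinate $s+1$ contributes at least $-2\theta$, because $|v'_{s+1}|\ge1/2$. Coordinate $s+2$ contributes at least $(1-\eta)^p\theta^p$. Each of the other $2k-2$ coordinates contributes at least $-2(\eta\theta)^p$. Thus, for small $\eta$,
$$J(v)-J(v')\ge\theta^p\big[(1-\eta)^p-2(2\eta)^{1-p}-4k\eta^p\big]>0.$$

So $J(c)>0$ for some $c\in\{\pm v,\pm v'\}$. The positive and negative parts $c^+,c^-$ each have $k$ nonzero entries, and they satisfy $Ac^+=Ac^-$ and $\|c^-\|_p<\|c^+\|_p$. Let $S$ be the support of $c^+$. For every sufficiently small positive vector $\xi$ on $S$, the vector $c^-+\xi$ has the same image as $c^++\xi$ and a smaller $l_p$ norm. The positive multiples of these vectors $c^++\xi$ form the required cone.

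For (iv), take $A=V_{2k}(w)$ with $w_i=M^i$ and $M=2Kk^{1/p}$. Any $2k$ columns are independent, so $(L_0)$ recovers every $x\in\Sigma_k(\infty)$. The zero signal is clearly recovered by $(L_p)$.

Let $x\ne0$ have support $T$, let $h=\min T$, and let $z\in\mathcal F$ with $z\ne x$. Put $\sigma=\sum_{i<h}z_i$. Lemma 2.6 gives $\sum_{i\ge h}|z_i-x_i|\le K\sigma/M$, so $\sigma>0$. By subadditivity of $t^p$,
$$\|z\|_p^p\ge\sigma^p+\|x\|_p^p-k(K\sigma/M)^p>\|x\|_p^p.$$
This finishes the proof. $\square$

**Remark 3.4** The theorem concerns global minimizers and exact data. The numbers $N$ and $N'$ come from Ramsey's theorem, and the reciprocals of the weights (3.5) grow like a tower of exponentials. We make no claim about efficient algorithms or stability under noise. The role of (3.5) is to show that the lower bound $2k-1$ is exact.

We next give the consequences for random signals. Let $X$ have a uniformly random support of size $k$ and independent nonzero entries uniform on $(0,1)$. Following the equivalence sought in [8], let $P_p(A)$ be the probability that both $(L_0)$ and $(L_p)$ recover $X$. The best probability available in all dimensions is
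$$\pi_p(m)=\inf_{n\ge2k}\ \sup_{A\in\mathbb R^{m\times n}}P_p(A).$$
The columns $p=0$ and $p=1$ below follow from known results and are included for comparison.

**Corollary 3.5** *For $k\ge2$, the values of $\pi_p(m)$ are as follows.*

| | $p=0$ | $0<p<1$ | $p=1$ |
|---|---|---|---|
| $m\le k$ | $0$ | $0$ | $0$ |
| $k+1\le m\le2k-2$ | $1$ | in $[\,k!/k^k,\ 1)$ | $0$ |
| $m=2k-1$ | $1$ | $1$ | $0$ |
| $m\ge2k$ | $1$ | $1$ | $1$ |

*For $m=2k-1$, fixed $0<p<1$ and large $n$, no matrix attains $P_p(A)=1$.*

**Proof.** Adding rows never destroys recovery. Proposition 2.2 gives $P_p(A)\le2^k/\binom nk$ for $m\le k$, which is the first row. Theorem 3.3(iv) gives the last row.

For $p=0$ and $m\ge k+1$, take a matrix in which any $k+1$ columns are independent. With probability one, $AX$ lies in the span of no other set of at most $k$ columns.

For $p=1$, suppose that a signal with support $S$ is recovered. Strict complementarity gives a vector $y$ with $y^\top A_i=1$ on $S$ and $y^\top A_i<1$ off $S$. Distinct recovered supports thus give distinct faces of $\operatorname{conv}\{0,A_1,\dots,A_n\}$, as in [5]. By the upper bound theorem [9], a polytope of dimension at most $2k-1$ with at most $n+1$ vertices has $O_k(n^{k-1})$ faces. So $P_1(A)=O_k(1/n)$ for $m\le2k-1$.

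Now let $0<p<1$. For $m=2k-1$, Theorem 3.3(i) gives matrices with $P_p(A)\ge(1-1/R)^k$ for every $R$. Part (iii) shows that the value $1$ is not attained for large $n$. For $m\le2k-2$, part (ii) with $R=2$ gives $\pi_p(m)\le1-2^{-k}\binom Nk^{-1}$.

It remains to show that $\pi_p(k+1)\ge k!/k^k$. By averaging over random assignments, the indices can be split into $k$ blocks so that at least a fraction $k!/k^k$ of the $k$-sets meet every block. Let the rows of $A$ be the $k$ block indicators and $(1,2,\dots,n)$.

Suppose that $X$ has one nonzero entry in each block, at indices $i_1,\dots,i_k$. Every feasible $z$ has the same block sums as $X$. By strict subadditivity, $z$ has larger $l_0$ and $l_p$ norms than $X$, unless it carries the same values at indices $i'_1,\dots,i'_k$, one in each block. In that case the last row gives $\sum_j(i_j-i'_j)X_{i_j}=0$. For each of the finitely many other choices of indices, this event has probability zero. $\square$

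We do not determine the exact value of $\pi_p(m)$ for $k+1\le m\le2k-2$. In this range, the corollary shows that no fixed exponent $p>0$ can reproduce the almost sure recovery of $(L_0)$ in all dimensions, however the matrices are designed. This contrasts with the equivalence in [7], where the exponent may depend on the system.

## 4 An Application

In this section, we apply the above tools to the choice of a sparsity penalty. In computation, $t^p$ is often replaced by a function with finite slope at the origin, such as
$$(t+\varepsilon)^p-\varepsilon^p,\qquad\ln(1+t/\varepsilon),\qquad\frac t{t+\varepsilon},\qquad1-e^{-t/\varepsilon}.$$
We show that, for fixed parameters and in high dimensions, each of these loses the measurement saved in Theorem 3.3.

Fix $0<\alpha<\beta$ and a penalty $\varphi$. Let $m_\varphi(n)$ be the least number of rows of a matrix for which
$$\min\ \Phi(z)\quad\text{s.t.}\quad Az=b,\ z\ge0\tag{4.1}$$
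recovers every $k$-sparse $x\in\mathbb R^n_+$ with nonzero entries in $[\alpha,\beta]$.

**Theorem 4.1** *Let $k\ge2$, and let $n$ be sufficiently large in terms of $k,\varphi,\alpha,\beta$. Then $m_\varphi(n)=2k-1$ if $\varphi'(0+)=\infty$, and $m_\varphi(n)\ge2k$ if $\varphi'(0+)<\infty$.*

**Proof.** Propositions 2.4 and 3.1 give $m_\varphi(n)\ge2k-1$ in both cases.

Suppose that $\varphi'(0+)=\infty$. We use the matrix (3.1), whose first row handles $x=0$. A nonzero signal has $\kappa=\|x\|_1\in[\alpha,k\beta]$. We apply Proposition 3.2 to $x/\kappa$ with
$$\psi(t)=\varphi(\kappa t),\qquad\rho=\frac\alpha{k\beta},\qquad\Lambda=k\beta\,\varphi'(\alpha\rho/2).$$
For every such $\kappa$,
$$\frac{D(\gamma,\tau)}\tau\ge\frac{\varphi(\alpha\tau)}\tau-k\beta\,\varphi'(\alpha\gamma).$$
The right side does not depend on $\kappa$ and tends to infinity as $\tau\to0$. So $w_{n-1},\dots,w_1$ can be chosen successively small enough to satisfy the hypotheses of Proposition 3.2 for all signals at once. Hence $m_\varphi(n)=2k-1$.

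Suppose now that $\Gamma=\varphi'(0+)<\infty$, so that $\varphi(t)\le\Gamma t$. Assume that a matrix with $2k-1$ rows recovers all the signals. By Propositions 2.4 and 3.1, it has an $(r,\eta)$-alternating submatrix with $r=2k-1$, a double peak and $r+3$ columns. Here $\eta$ is as small as we wish once $n$ is large. Below, $o(\cdot)$ refers to $\eta\to0$, uniformly over the matrices. By reversal we may assume $s\le r-2$.

For a circuit $c\in\mathbb R^{r+1}$, define its left and right tails by
$$\lambda(c)=\sum_{j<s}|c_j|,\qquad\mu(c)=\sum_{j>s+1}|c_j|.$$
In Lemma 2.5 we have $\mu(v)=\theta+o(\theta)$, $\mu(v')\le\eta\theta$ and $|\lambda(v)-\lambda(v')|\le\eta\theta$.

We first arrange that $\lambda(v)=o(\theta)$. Apply the lemma to the last $r+2$ columns. If $\lambda(v)\le\sqrt\eta\,\theta$, we are done. Otherwise $s\ge1$ and $\lambda(v')\ge(\sqrt\eta-\eta)\theta$, so $\mu(v')\le2\sqrt\eta\,\lambda(v')$.

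In this case, reverse the columns. The new peak index $r-1-s$ is at most $r-2$, and a multiple of $v'$ becomes a circuit whose left tail is at most $2\sqrt\eta$ times its right tail. The unused column now comes last. Adjoin it to the columns of this circuit and apply Lemma 2.5 again. This circuit is the new $v$, and it satisfies $\lambda(v)=o(\theta)$ for the new $\theta$.

We may therefore assume that
$$\sum_{j\notin\{s,s+1\}}|v'_j|=o(\theta),\qquad\sum_{j\notin\{s,s+1,s+2\}}|v_j|=o(\theta),\qquad v_{s+2}=\theta+o(\theta).\tag{4.2}$$
We test two signals, using the inequality $\varphi(t')\le\varphi(t)+\varphi'(t)(t'-t)$.

First, let $x$ equal $\beta$ on the $k$ negative coordinates of $v'$ and zero elsewhere. Put $t=\beta/|v'_{s+1}|$ and $z=x+tv'$, which is feasible for small $\eta$. Then $z_{s+1}=0$ and $z_s=t$. The other nonzero entries of $x$ decrease, and the other new entries have sum $o(\theta)$ by (4.2). Since $x$ is recovered,
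$$0\le\Phi(z)-\Phi(x)\le\varphi'(\beta)(t-\beta)+\Gamma\cdot o(\theta).$$
As $\varphi'(\beta)>0$, this gives $|v'_{s+1}|\le1+o(\theta)$. By Lemma 2.5,
$$|v_{s+1}|\le1+\theta+o(\theta).\tag{4.3}$$

Second, let $x$ be supported on the $k$ positive coordinates of $v$, with $x_s=\beta$ and all other nonzero entries equal to $\alpha$. Put $z=x-\beta v$, which is again feasible for small $\eta$. By (4.2) and (4.3),
$$\begin{aligned}\Phi(z)-\Phi(x)&\le\big[\varphi(\beta|v_{s+1}|)-\varphi(\beta)\big]+\big[\varphi(\alpha-\beta v_{s+2})-\varphi(\alpha)\big]+\Gamma\cdot o(\theta)\\&\le\beta\theta\,\big[\varphi'(\beta)-\varphi'(\alpha)\big]+o(\theta).\end{aligned}$$
Strict concavity gives $\varphi'(\beta)<\varphi'(\alpha)$, so the right side is negative for small $\eta$. This contradicts the recovery of $x$. $\square$
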